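# Heterogeneity determines the order of interactions needed to explain the entropy of neural populations with common input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common input to identical threshold neurons produces higher-order correlations whose effect on the entropy grows linearly with population size. We determine when a maximum entropy model of finite order captures this effect, for any number of Gaussian inputs and any bounded distribution of gains and biases. A finite order suffices if and only if every input direction drives infinitely many types of neuron. With one input, the least sufficient order is three, four or infinite. With many inputs it can be finite and arbitrarily large. For identical neurons with input correlation $\lambda$, the entropy per neuron missed at order $q$ is $q^{-2/\lambda+o(1)}$. We also derive consequences for sparsity and heat capacity.

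---

Maximum entropy (MaxEnt) models are a standard tool for measuring the role of higher-order correlations in neural recordings [1]. Macke, Opper and Bethge [2] computed the entropy rates of the Dichotomized Gaussian (DG), a model of common input, and of its pairwise approximation. They found a gap that is linear in population size. Their calculation treats identical neurons, and they note that it extends to finitely many pools. They left a rigorous treatment of heterogeneous populations open.

For identical neurons, a continuous limiting spike count distribution requires interactions of all orders [3]. Later analyses of count distributions and heat capacity have mostly used homogeneous models or a few collective variables [4,5]. Latent inputs are known to produce large fluctuations of log-probability in heterogeneous populations as well [6], and third-order models have been fitted to up to 20 cells [7]. Finite mixtures with linearly independent components can be identified from moments of order three or four [8]. That result does not cover the DG, whose input is continuous and whose components can be linearly dependent.

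Here we give a necessary and sufficient condition for a finite order to capture the entropy rate of the DG, with no genericity assumption on the neurons. We find the sharp bound on this order for one input, and show that no bound holds for all numbers of inputs. For the model of [2], we determine how the gap decays with the order.

***A heterogeneous DG is specified by a distribution of neuron types.*** Let $Z\sim N(0,I_d)$ be the common input. Given $Z$, the neurons $X_1,\dots,X_n$ spike independently. A neuron of *type* $\theta=(a,b)$, with gain $a\in\mathbb R^d$ and bias $b\in\mathbb R$, spikes with probability
$$p_\theta(Z)=\Phi(b+a\cdot Z).$$
Here $\Phi$ is the standard normal distribution function, and $\phi=\Phi'$.

Let $\nu$ be a distribution of types with compact support $\Theta$ and $\nu(a=0)=0$. Without loss of generality, the gains span $\mathbb R^d$. We take types $\theta_1,\theta_2,\ldots\in\Theta$ whose empirical distribution converges weakly to $\nu$, as it does almost surely under random sampling. The model of [2] has $d=1$ and a single type, with input correlation $\lambda=a^2/(1+a^2)$.

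Let $P_q$ be the MaxEnt distribution with the DG's moments up to order $q$, and let $S_q$ be its entropy in nats. The gap $\Delta_{>q}=S_q-S_{DG}$ equals $\mathrm{KL}(P_{DG}\|P_q)$, and $\Delta_{>2}$ is the $\Delta_{hoc}$ of [2]. We study
$$q^*=\min\{q:\ \Delta_{>q}=o(n)\},\qquad \min\emptyset=\infty .$$
A direction $v\neq0$ *drives* the type $(a,b)$ if $a\cdot v\ne0$.

**Theorem 1.**

(i) If every direction drives infinitely many types in $\Theta$, then $q^*$ is finite, and is bounded in terms of $d$ alone.

(ii) Otherwise, $\liminf_n\Delta_{>q}/n>0$ for every $q$.

(iii) For each $d$ there is a population with $\sqrt{2d}-2<q^*<\infty$.

**Theorem 2.** Let $d=1$. Then $q^*=\infty$ if $\Theta$ is finite, and $q^*\in\{3,4\}$ if $\Theta$ is infinite. In the second case, $q^*=3$ if infinitely many types share a nonzero gain, and $q^*=4$ if all biases vanish.

**Theorem 3.** For identical neurons with input correlation $0<\lambda<1$, the lower and upper limits of $\Delta_{>q}/n$ as $n\to\infty$ are both $q^{-2/\lambda+o(1)}$ as $q\to\infty$.

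***For large populations, the entropy is governed by a moment problem.*** A *profile* is a jointly measurable random function $\theta\mapsto m_\theta\in[0,1]$. An example is $p=(p_\theta(Z))$. With $\eta$ the binary entropy, put
$$H(m)=\int\eta(m_\theta)\,d\nu,\qquad h(z)=\int\eta(p_\theta(z))\,d\nu .$$
A *readout* is a function $\ell(m)=c+\int\varphi(\theta)m_\theta\,d\nu$ with $\varphi$ continuous. Two profiles *agree to order $q$* if every product of $q$ readouts has the same expectation under both.

**Lemma 1.** Let $X$ have law $P_q$ or $P_{DG}$. Every subsequence has a further subsequence along which $\mu_n=n^{-1}\sum_iX_i\delta_{\theta_i}$ converges in law to $m\nu$. Here $m$ is a profile that agrees with $p$ to order $q$, and $\limsup S(X)/n\le \mathbb EH(m)$. For the DG, $m=p$.

*Proof.* The measures on $\Theta$ of mass at most one form a compact space. Any limit of $\mu_n$ is dominated by $\nu$, so it has the form $m\nu$. For the DG, the law of large numbers given $Z$ shows that $m=p$. The moments of $\mu_n$ up to order $q$ are the same under both laws, which gives the agreement.

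Take a finite partition $\mathcal C$ of $\Theta$ into cells with $\nu$-null boundaries. Let cell $C$ contain $n_C$ neurons, of which $K_C$ spike. Writing $P$ for the law of $X$, set
$$H_n=\frac1n\sum_Cn_C\,\eta(K_C/n_C),\qquad L_n=-\frac1n\ln P(X).$$
Since $\binom Nk\le e^{N\eta(k/N)}$, we have $\mathbb Ee^{n(L_n-H_n)}\le(n+1)^{|\mathcal C|}$. Hence
$$(L_n-H_n)_+\to0\quad\text{in }L^2.\tag{1}$$
Moreover, $H_n$ converges in law to $H(m^{\mathcal C})$, where $m^{\mathcal C}$ is $m$ averaged over cells. Along nested partitions with vanishing mesh, $H(m^{\mathcal C})\to H(m)$ boundedly, by martingale convergence. As $\mathbb EL_n=S(X)/n$, the claim follows. ∎

Since $S_q\ge S_{DG}\ge S(X|Z)$, it follows that $S_{DG}/n\to\mathbb Eh(Z)$. It also follows that every limit in Lemma 1 has $\mathbb EH(m)\ge\mathbb EH(p)$.

Call the order $q$ *rigid* if every profile that agrees with $p$ to order $q$ and has $\mathbb EH(m)\ge\mathbb EH(p)$ has the law of $p$. By Lemma 1, a rigid order has $\Delta_{>q}=o(n)$.

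The next lemma gives rigidity and holds for any law of $Z$. Part (a) is a flat extension argument [9]. Part (b) writes entropy as an integral of least-squares problems, an idea found in the work of Kosaki and of Bach [10].

**Lemma 2.** Suppose that the polynomials of degree at most $k$ in readouts of $p$ are dense in $L^2(Z)$.

(a) If $m$ agrees with $p$ to order $2k+2$, then $m$ has the law of $p$.

(b) If $k=1$ and $m$ agrees with $p$ to order 3, then $\mathbb EH(m)\le\mathbb EH(p)$, with equality only if $m$ has the law of $p$.

*Proof.* For polynomials $w$ of degree at most $k$, the map $w(p)\mapsto w(m)$ preserves $L^2$ norms. It extends to an isometry $U$ on $L^2(Z)$ with $U1=1$. Agreement to order $2k+1$ gives, for all readouts $\ell$ and all $f,f'\in L^2(Z)$,
$$\mathbb E[\ell(m)\,Uf\,Uf']=\mathbb E[\ell(p)ff'].\tag{2}$$

(a) The vectors $\ell(m)w(m)$ and $U(\ell(p)w(p))$ both have squared norm $\|\ell(p)w(p)\|^2$. By (2) this is also their inner product, so they coincide. By density, $U(\ell(p)f)=\ell(m)Uf$ for all $f$. Thus $U$ sends every product of readouts of $p$ to the same product for $m$. Since $U$ preserves expectations and readouts are bounded, the laws agree.

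(b) By separability, for almost every $\theta$ equation (2) holds with $m_\theta,p_\theta$ in place of $\ell(m),\ell(p)$. For $0<t<1$ let $\gamma_t(r)=r/(r+t(1-r))$. Completing the square gives
$$\frac rt(1-y)^2+(1-r)y^2=(1-r)\gamma_t(r)+\Big(\frac rt+1-r\Big)\big(y-\gamma_t(r)\big)^2 .$$
By (2), the left side has the same expectation at $(r,y)=(p_\theta,\gamma_t(p_\theta))$ as at $(m_\theta,U\gamma_t(p_\theta))$. We also have $\int_0^1(1-r)\gamma_t(r)\,dt=-r\ln r$ and $r/t+1-r\ge1$. Therefore
$$\mathbb E[-p_\theta\ln p_\theta]-\mathbb E[-m_\theta\ln m_\theta]\ge\int_0^1\|U\gamma_t(p_\theta)-\gamma_t(m_\theta)\|^2dt .$$
The same holds for $1-p$ and $1-m$. Adding the two and integrating over $\theta$ proves the inequality.

In the case of equality, $U\gamma_t(p_\theta)=\gamma_t(m_\theta)$ for almost all $\theta$ and $t$. Uniformly in $r$, we have $\gamma_t(r)=r+(1-t)r(1-r)+O((1-t)^2)$. So $Up_\theta=m_\theta$ and $U(p_\theta^2)=m_\theta^2$.

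Third-order agreement gives $\mathbb E[Uf\,\ell(m)^2]=\mathbb E[f\,\ell(p)^2]$ for all $f$. Taking $f=p_\theta^2$ yields $\|m_\theta\ell(m)\|=\|p_\theta\ell(p)\|$, and as in (a) we get $U(p_\theta\ell(p))=m_\theta\ell(m)$. Integrating over $\theta$ shows that $U$ respects products of two readouts. Hence the profiles agree to order 4, and (a) applies. ∎

Lower bounds on the gap come from the energy. The DG has full support, so $\mathcal E_q=-\ln P_q$ is a multilinear polynomial of degree at most $q$. Its value at $u\in[0,1]^n$ is its mean under independent spiking with probabilities $u_i$. Gibbs' inequality therefore gives
$$\mathcal E_q(u)\ge\sum_i\eta(u_i).\tag{3}$$
Let $\psi_n(z)=\mathcal E_q(p_{\theta_1}(z),\dots,p_{\theta_n}(z))/n$. Matching of moments gives $\mathbb E\psi_n(Z)=S_q/n$. Combining this with (3),
$$\Delta_{>q}/n=\mathbb E|\psi_n(Z)-h(Z)|+o(1).\tag{4}$$

***A finite order suffices when every direction drives infinitely many types.*** We work in $\mathcal L=\bigcap_{r<\infty}L^r(Z)$, in which multiplication is continuous and whose dual is $\bigcup_{r>1}L^r(Z)$. Let $V_k$ be the closure in $\mathcal L$ of the polynomials of degree at most $k$ in readouts of $p$. Then $V_kV_l\subset V_{k+l}$. By Lemma 2(a), Theorem 1(i) follows once we show that $V_k=\mathcal L$ for some $k$ bounded in terms of $d$.

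The set $\mathcal N=\{\theta\in\mathbb R^{d+1}:p_\theta\in V_1\}$ contains $\Theta$. By Hahn–Banach, it is the common zero set of the functions $\theta\mapsto\mathbb E[g\,p_\theta]$ with $g\in V_1^\perp$. These functions are real-analytic, by Hölder's inequality and the bound $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$.

We use two classical facts about the common zero set of any family of real-analytic functions [11]:

- It is locally connected, so its isolated points do not accumulate.
- Each non-isolated point is $\sigma(0)$ for an injective analytic curve $\sigma$ from $(-1,1)$ into the set. This is the curve selection lemma, with the curve in its primitive parametrization.

Thus all but finitely many types in $\Theta$ lie on such curves in $\mathcal N$. By hypothesis, we can choose $d$ curves $\theta(s)=(a(s),b(s))$ whose gains $a(0)$ are linearly independent. After shifting and shrinking the parameter intervals, we may assume that $\dot\theta(s)\neq0$ throughout. For each curve put
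$$y_s(z)=b(s)+a(s)\cdot z,\qquad D_s=\partial_s\Phi(y_s)=\dot y_s\,\phi(y_s).$$
Differentiating $\mathbb E[g\,\Phi(y_s)]=0$ shows that $D_s$ and all its $s$-derivatives lie in $V_1$.

These functions generate a unital algebra $\mathcal R\subset\bigcup_kV_k$ of analytic functions of $z$. Let $\mathbb F$ be its field of fractions. It contains the rational functions
$$\omega_s=\dot D_s/D_s=\ddot y_s/\dot y_s-y_s\dot y_s .$$
The plan is to separate these two terms, remove the factor $\dot y_s$ from $D_s$, and use products of the remaining Gaussians as a Laplace transform. Steps 1–3 concern a single curve.

*Step 1: the space $T=\operatorname{span}_s\{y_s\dot y_s\}$ of quadratic polynomials lies in $\mathbb F$.* Write $\dot y_s=\sum_{j=0}^rc_j(s)f_j$, with linearly independent affine functions $f_j(z)$ and linearly independent analytic functions $c_j(s)$. It suffices to prove that $f_j/f_0\in\mathbb F$, since then $\ddot y_s/\dot y_s\in\mathbb F$. We may assume $r\ge1$.

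The coefficients of the polynomial $\ddot y_s-y_s\dot y_s^2$ are functions of $s$. Let $e_1(s),\dots,e_M(s)$ be a basis of their span. Consider the linear system, in finitely many unknowns $\alpha_j,\beta_l$,
$$\omega_s\sum_j\alpha_jc_j(s)=\sum_l\beta_le_l(s)\qquad\text{for all }s.$$
It has a solution over $\mathbb R(z)$ with $\alpha=f$. Rank does not change under field extension, so it has a nonzero solution over $\mathbb F\cap\mathbb R(z)$. This solution has $\alpha\ne0$, because the $e_l$ are independent.

It remains to show that every solution has $\alpha$ proportional to $f$. Clear denominators, so that $\alpha$ and $\beta$ are polynomials in $z$. Then
$$(\ddot y_s-y_s\dot y_s^2)\;\alpha\cdot c(s)=\dot y_s\sum_l\beta_le_l(s).\tag{5}$$
Choose $s_1,\dots,s_r$ such that $\det(c(s_1),\dots,c(s_r),\dot c(s_i))\ne0$ for every $i$. This is possible because each determinant is analytic and, since the values of $c$ span $\mathbb R^{r+1}$, not identically zero.

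If $\xi\neq0$ is normal to all the $c(s_i)$, then $\xi\cdot c(s)$ has $r$ simple zeros at which the values of $c$ are independent. The same holds for all nonzero multiples of vectors near $\xi$. The image of $f$ is either $\mathbb R^{r+1}$ or an affine hyperplane missing the origin. So $f(z)$ is such a multiple for all $z$ in a nonempty open set.

For these $z$, evaluate (5) at the $r$ simple zeros of $s\mapsto\dot y_s(z)$. We find that $\alpha(z)$ and $f(z)$ are normal to the same $r$ independent vectors. Thus $\alpha_jf_0=\alpha_0f_j$ on an open set, and hence identically.

*Step 2: there are $l$ and a nonzero analytic $\rho$ such that $\rho\,\phi(y_s)\in V_l$ for all $s$ in an interval.* By induction,
$$(\partial_s^{j+1}y_s)\,\phi(y_s)=(\partial_s+y_s\dot y_s)^jD_s .$$
On an interval where the Wronskian of the $c_j$ does not vanish, $f_0$ is a linear combination of $\partial_sy_s,\dots,\partial_s^{r+1}y_s$. Hence
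$$f_0\,\phi(y_s)=\sum_{j\le r}A_{j,s}\,\partial_s^jD_s,$$
where each $A_{j,s}$ is a polynomial of degree at most $r$ in elements of $T$. Such polynomials form a finite-dimensional subspace of $\mathbb F$. They therefore have a common denominator $\rho_0\in\mathcal R$, with numerators in a single $V_{l-1}$. Take $\rho=\rho_0f_0$.

*Step 3: for almost every $z$, the gradients at $z$ of the elements of $T$ span $\operatorname{span}_s\{a(s)\}$.* The gradients lie in this space, so it suffices to find one such $z$. If every $y_s$ is a multiple of $y_0$, then $T=\mathbb Ry_0^2$ and the claim is clear.

Otherwise choose $z$ with $y_0(z)=0$ and $y_s(z)\not\equiv0$. If $v$ is orthogonal to all the gradients, then $\partial_s[y_s(z)\,a(s)\cdot v]=0$. The bracket vanishes at $s=0$, hence for all $s$. By analyticity, $a(s)\cdot v\equiv0$.

*Step 4: density.* Let $Q_i=y_{s_i}\dot y_{s_i}$ be a basis for the sum of the $d$ spaces $T$. Each $Q_i$ comes from one of the curves, and by analyticity we can take $s_i$ in the interval of Step 2. By the inverse function theorem, the sums $\frac12\sum_i(y_{s_i+\epsilon_i}^2-y_{s_i}^2)$ fill a neighbourhood of $0$ in the span of the $Q_i$. Multiplying the functions from Step 2 gives a new $l$ and a new nonzero analytic $\rho$ such that
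$$\rho\,e^{-\tau\cdot Q}\in V_l\qquad\text{for all small vectors }\tau .$$

Let $g\perp V_{l+2^d}$, and let $w$ be a polynomial of degree at most $2^d$ in the $d$ functions $\Phi(y_0)$. Then $\mathbb E[g\rho w\,e^{-\tau\cdot Q}]=0$ for all small $\tau$. By uniqueness of Laplace transforms,
$$\mathbb E[g\rho w\mid Q(Z)]=0 .$$
By Step 3, the quadratic map $Q$ has rank $d$ almost everywhere. By Bézout's theorem, each fibre contains at most $2^d$ points of rank $d$. So, given $Q(Z)$, the input takes at most $2^d$ values.

The functions $\Phi(y_0)$ separate points, so $w$ can interpolate arbitrary data on these values. Thus $g\rho=0$, and so $g=0$ almost surely. This shows that $V_{l+2^d}=\mathcal L$.

Solving the system in Step 1 by Cramer's rule bounds every degree above in terms of $d$. This proves Theorem 1(i), with a rigid order. ∎

***A direction that drives finitely many types makes every order insufficient.*** Suppose that $v$ drives only a finite set $\Theta_v$ of types. This set is nonempty and open in $\Theta$, so its points are atoms of $\nu$.

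On a line $z+tv$, the function $\psi_n$ is a polynomial of degree at most $q$ in the $p_\theta$ with $\theta\in\Theta_v$. These polynomials form a finite-dimensional space. Suppose $\liminf\Delta_{>q}/n=0$. Then (4) and Fubini's theorem show that $h$ is such a polynomial on some line.

As $t\to\infty$, each of these $p_\theta$ tends to $0$ or $1$. Let $\delta>0$ be the largest of their distances from their limits. A polynomial differs from its limit by $O(\delta)$, whereas $h$ exceeds its limit by at least a constant times $\delta\ln(1/\delta)$. This contradiction proves Theorem 1(ii). ∎

***The required order can grow with the number of inputs.*** Let $\Theta$ consist of the types $(a,b)$ with $a$ a coordinate vector and $b\in[0,1]$, together with the single type $((1,\dots,1),0)$. By Theorem 1(i), $q^*<\infty$. Put $q=q^*$ and suppose that $\binom{q+2}2\le d$.

By (4), $\psi_n\to h$ almost everywhere along a subsequence. For fixed $\delta>0$ and almost every $z$, the convergence holds at all points $z+\delta\epsilon$ with $\epsilon\in\{0,1\}^d$. Let $x=\sum_j(z_j+\delta\epsilon_j)$. On this cube, $\psi_n$ is a sum of terms $\Phi(x)^iw(\epsilon)$ with $\deg w\le q-i$. The function $h$ is a positive multiple of $\eta(\Phi(x))$ plus an affine function of $\epsilon$.

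Average over permutations of $\epsilon$, as Minsky and Papert do [12]. Each $w$ becomes a polynomial in $x$ of no larger degree. So on $d+1$ points with spacing $\delta$, the function $\eta(\Phi(x))$ lies in the span of the $\binom{q+2}2$ functions $\Phi(x)^ix^j$ with $i+j\le q$.

Adjoin $\eta(\Phi)$ to a basis of this span. The determinant of the values of these functions at equally spaced points vanishes. By continuity, it does so for every starting point and spacing. Letting $\delta\to0$ shows that their Wronskian vanishes. Since they are analytic, $\eta(\Phi(x))$ is a polynomial in $x$ and $\Phi(x)$.

This is impossible, because $\eta(\Phi(x))/\Phi(x)=x^2/2+\ln|x|+O(1)$ as $x\to-\infty$. Hence $(q^*+1)(q^*+2)>2d$, which proves Theorem 1(iii). ∎

***With one input and infinitely many types, fourth order is enough.*** Let $d=1$ and let $\Theta$ be infinite. If $V_1=\mathcal L$, then order 3 is rigid by Lemma 2(b). Otherwise, the next lemma splits the input into two halves on each of which readouts are dense. Its proof follows a nodal line of the heat equation backwards in time, as in Sturmian theory [13].

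**Lemma 3.** If $V_1\ne\mathcal L$, there is $x_0\in\mathbb R$ such that $1_{Z>x_0}\in V_1$ and no nonzero $g\in V_1^\perp$ vanishes on one side of $x_0$.

*Proof.* The set $\mathcal N$ is symmetric under $\theta\mapsto-\theta$. On $a>0$ use the coordinates $x=-b/a$ and $t=1/a^2$. For nonzero $g\in V_1^\perp$ put
$$G(x)=\mathbb E[g\,1_{Z>x}],\qquad u(x,t)=\mathbb E\big[g\,\Phi((Z-x)/\sqrt t)\big].$$
Since $\mathbb Eg=0$, the continuous function $G$ vanishes at $\pm\infty$. The function $u$ is the Gaussian smoothing of $G$. It solves $u_t=u_{xx}/2$ and vanishes on $\mathcal N$. For $t>0$, the function $u(\cdot,t)$ is entire and nonzero, so its zeros are isolated.

From every non-isolated point of $\mathcal N$, a continuous graph $x(t)$ descends within $\mathcal N$ to smaller $t$. To see this, take an injective analytic curve through the point. On it $t$ is not constant, so each half of the curve is locally a graph over $t$. If both halves ascended, the maximum principle would give $u=0$ between them, contradicting the isolation of zeros.

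Such a point exists, because $\Theta$ is compact and has infinitely many types with $a\ne0$. Take a maximal descending graph, running from $t_1$ down to $t_0\ge0$. For $t_0<t<t_1$, the maximum principle gives
$$0<\sup_{x\le x(t_1)}|u(x,t_1)|\le\sup_{x\le x(t)}|u(x,t)|,\tag{6}$$
and likewise to the right of the graph. As $|x|\to\infty$, $u\to0$ uniformly for $t\le t_1$. So $x(t)$ is bounded.

Suppose $t_0>0$. The cluster values of $x(t)$ at $t_0$ form an interval of zeros of $u(\cdot,t_0)$, so there is just one. It gives a non-isolated point of $\mathcal N$, from which the graph can be continued. This contradicts maximality, so $t_0=0$.

Choose a sequence of times $t\to0$ along which $x(t)\to x_0$. Then $\Phi((Z-x(t))/\sqrt t)\to1_{Z>x_0}$ in $\mathcal L$, so the indicator lies in $V_1$.

Finally, (6) holds on this graph for every nonzero $g\in V_1^\perp$. If $g$ vanished on one side of $x_0$, then so would $G$. This contradicts (6) or its right-hand version, because $u(\cdot,t)\to G$ uniformly. ∎

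Now let $m$ agree with $p$ to order 4, and choose readouts with $\ell_k(p)\to1_{Z>x_0}$ in $L^4$. Then $\ell_k(m)$ is Cauchy in $L^4$. Its limit $J$ satisfies $\mathbb E[J^2(1-J)^2]=0$, so $J$ is an indicator. For any three readouts,
$$\mathbb E[J\,\ell(m)\ell'(m)\ell''(m)]=\mathbb E[1_{Z>x_0}\,\ell(p)\ell'(p)\ell''(p)].$$
So the events $J=1$ and $Z>x_0$ have equal probability, and the two conditioned profiles agree to order 3. The same holds for the complementary events.

By Lemma 3, readouts are dense in $L^2$ under both conditional laws of $Z$. Applying Lemma 2(b) to each half shows that order 4 is rigid.

If infinitely many types share a nonzero gain, the zeros of $u(\cdot,t)$ accumulate for one value of $t$. Then $V_1^\perp=0$, and order 3 is rigid.

If all biases vanish, the DG is invariant under exchanging spikes and silences. By uniqueness, so is $P_2$. Both then have vanishing odd moments in the variables $2X_i-1$, so $P_3=P_2$.

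To complete Theorem 2, it remains to exclude order 2.

***Pairwise models miss the sparsity of heterogeneous populations.***

**Proposition 1.** For every $d$ and $\nu$ there is $c>0$ such that $P_2(x)\le e^{-cn}$ for all $n$ and all patterns $x$. Moreover, $\liminf\Delta_{>2}/n>0$.

*Proof.* We have $\psi_n\ge0$ and $\mathbb E\psi_n\le\ln2$. So a fixed ball contains, for each $n$, a point $z$ with $\psi_n(z)\le1$. Hence there is $u\in[\epsilon,1-\epsilon]^n$ with $\mathcal E_2(u)\le n$, where $\epsilon>0$ does not depend on $n$.

The quadratic $F(t)=\mathcal E_2((1-t)x+tu)$ is nonnegative on $[0,1+\epsilon]$, because its argument stays in $[0,1]^n$. Interpolate it at $0$, $1$ and $1+\epsilon$. For $0\le t\le\frac12$, the first Lagrange weight is at most $1$, the second is at most $2t/\epsilon$, and the third is nonpositive. Together with (3), this gives
$$n\,\eta(\epsilon t)\le F(t)\le-\ln P_2(x)+2tn/\epsilon .$$
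For small $t$, the constant $c=\eta(\epsilon t)-2t/\epsilon$ is positive. This proves the first claim, which implies $\psi_n\ge c$ everywhere.

For almost every $z$, we have $h(tz)\to0$ as $t\to\infty$. Since $h$ is continuous, $\mathbb E(c-h(Z))_+>0$. Equation (4) now gives the second claim. ∎

This completes the proof of Theorem 2. It also confirms, for this class of models, the conjecture in [2] that higher-order correlations strongly affect sparsity in heterogeneous populations. Suppose that $d=1$ and all gains are positive. For a suitable $C$, each spike probability is below $1/(2n)$ when $Z<-C\sqrt{\ln n}$. The DG is therefore silent with probability at least $n^{-O(1)}$, while its pairwise model is silent with exponentially small probability.

***For identical neurons, the gap decays as a power of the order.*** The uniform error of approximating $r\ln r$ on $[0,1]$ by polynomials of degree $q$ is classically of order $q^{-2}$ (see [14]). For Theorem 3 we need a one-sided version, weighted by the law of $R=\Phi(b+aZ)$.

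The density of $R$ at $r=\Phi(x)$ is $\phi((x-b)/a)/(|a|\phi(x))$. Near both endpoints it equals
$$[r(1-r)]^{\kappa-1+o(1)},\qquad \kappa=1/a^2=1/\lambda-1 .$$
Fix an integer $M>\kappa$.

*Upper bound.* For odd $N\geq3$, define a polynomial $\Pi$ of degree $M(N-1)/2$ by
$$\Pi(\sin^2\alpha)=\Big(\frac{\sin N\alpha}{N\sin\alpha}\Big)^M .$$
On $[0,1]$ we have $\Pi(r)^2\le\min\{1,(N^2r)^{-M}\}$. Also $\Pi(0)=1$, and the roots of $\Pi$ are positive, the smallest being $\sin^2(\pi/N)$. So $\Pi(-u)\ge1+N^2u/\pi^2$ for $u\ge0$. Put
$$w(r)=\int_0^\infty\Big[\frac r{r+u}-\frac r{1+u}+\frac u{r+u}\,\frac{\Pi(r)^2}{\Pi(-u)^2}\Big]du .$$
The pole at $r=-u$ cancels, so $w$ is a polynomial of degree less than $MN$. The first two terms integrate to $-r\ln r$. Hence, for $0<\beta<\kappa$,
$$0\le w(r)+r\ln r\le\pi^2N^{-2}(N^2r)^{-\beta}.$$
Take the largest odd $N\le q/M$. Then $w(r)+w(1-r)$ majorizes $\eta$, and its mean is fixed by moments up to order $q$. Both $R^{-\beta}$ and $(1-R)^{-\beta}$ are integrable. Lemma 1 therefore gives $\limsup_n\Delta_{>q}/n=O(q^{-2-2\beta})$.

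*Lower bound.* Put $r=\sin^2(\vartheta/2)$ with $0<\vartheta<\pi$, and now take $\kappa<\beta<M$. Below, $c$ denotes positive constants independent of $q$ and $n$. The density of $\vartheta$ is at least $c\sin^{2\beta-1}\vartheta$, and $\psi_n$ is a cosine polynomial in $\vartheta$ of degree at most $q$. We test against
$$\chi(\vartheta)=\cos(8Mq\vartheta)\,(q\sin\vartheta)^{2M}\Big(\frac{\sin q\vartheta}{q\sin\vartheta}\Big)^{4M}.$$
Since $|\sin q\vartheta|\le\min\{1,q\sin\vartheta\}$, we have $|\chi|\le(q\sin\vartheta)^{2\beta-1}$.

Expanding the last factor shows that $\chi$ is a convex combination of the functions $q^{2M}\sin^{2M}\vartheta\,\cos k\vartheta$, with $k$ even and $4M(q+1)\le k\le12Mq$. All its frequencies exceed $q$, so $\int_0^\pi\chi\psi_n\,d\vartheta=0$.

From $\ln r=-2\ln2-2\sum_{k\ge1}\cos(k\vartheta)/k$, the cosine coefficient of $\eta$ at even $k\ge2$ is
$$-\frac2{k(k^2-1)}=-\int_0^1x^{k-2}(1-x)^2dx .$$
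For the values of $k$ above, it follows that
$$\frac2\pi\int_0^\pi\eta\,\sin^{2M}\vartheta\,\cos k\vartheta\,d\vartheta=-(-4)^{-M}\int_0^1x^{k-2}(1-x)^2(x-1/x)^{2M}dx .$$
These integrals have a common sign and magnitude at least $ck^{-2M-3}$. So $|\int_0^\pi\chi\eta\,d\vartheta|\ge cq^{-3}$, and
$$\mathbb E|\psi_n-h|\ge c\,q^{1-2\beta}\Big|\int_0^\pi\chi\,(\psi_n-\eta)\,d\vartheta\Big|\ge c\,q^{-2-2\beta}.$$
Apply (4), and let $\beta\to\kappa$ in both bounds. Since $2+2\kappa=2/\lambda$, this proves Theorem 3. ∎

***Models of finite order reproduce the count distribution and the heat capacity.*** The specific heat of a distribution $P$ at unit temperature is $c_n=\operatorname{Var}(\ln P(X))/n$. Its linear growth in the heterogeneous DG was seen in simulations in [2], and is expected from [6]. MaxEnt models of rigid order have the same slope.

**Proposition 2.** Under the DG, and under $P_q$ for every rigid order $q$,
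$$\frac1n\sum_iX_i\to\int p_\theta(Z)\,d\nu\ \text{ in law},\qquad \frac{c_n}n\to\operatorname{Var}h(Z)>0 .$$

*Proof.* Every limit in Lemma 1 has the law of $p$, which gives the first claim. By (1),
$$\mathbb E|L_n-H_n|=\mathbb EH_n-\mathbb EL_n+o(1)\to\mathbb EH(p^{\mathcal C})-\mathbb EH(p).$$
The limit is arbitrarily small for fine partitions, so $L_n\to h(Z)$ in law.

Since $0\le L_n\le\ln2+(L_n-H_n)_+$, the variables $L_n^2$ are uniformly integrable. Hence $c_n/n=\operatorname{Var}L_n\to\operatorname{Var}h(Z)$. This variance is positive because $h$ is continuous, positive and has infimum zero. ∎

In particular, take one input and infinitely many types with positive gains. Then the fourth-order model has a continuous limiting count distribution. The need for interactions of all orders found in [2,3] therefore depends on the homogeneity assumed there.

***Conclusions.*** The linear entropy gap of [2] persists at every order exactly when some input direction drives only finitely many types. For identical neurons it decays with exponent $2/\lambda$, whatever the firing rate. With one input, any continuous spread of types, however narrow, closes the gap at order three or four.

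These are limits in population size. We have not bounded the size at which they take effect, which must grow as the spread shrinks. We have also not characterized which single-input populations need order four, or found the optimal growth of the order with $d$.

---

[1] E. Schneidman, M. J. Berry, R. Segev and W. Bialek, Nature **440**, 1007 (2006); I. E. Ohiorhenuan et al., Nature **466**, 617 (2010).

[2] J. H. Macke, M. Opper and M. Bethge, arXiv:1009.2855; Phys. Rev. Lett. **106**, 208102 (2011).

[3] S. Amari, H. Nakahara, S. Wu and Y. Sakai, Neural Comput. **15**, 127 (2003).

[4] M. Nonnenmacher et al., PLoS Comput. Biol. **13**, e1005718 (2017); U. Rodríguez-Domínguez and H. Shimazaki, Neural Comput. **37**, 2011 (2025).

[5] L. Di Carlo, F. Mignacco, C. W. Lynn and W. Bialek, arXiv:2504.15197; D. P. Carcamo and C. W. Lynn, arXiv:2609.09438.

[6] D. J. Schwab, I. Nemenman and P. Mehta, Phys. Rev. Lett. **113**, 068102 (2014); L. Aitchison, N. Corradi and P. E. Latham, PLoS Comput. Biol. **12**, e1005110 (2016).

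[7] N. N. Hegade, arXiv:2611.05336.

[8] E. S. Allman, C. Matias and J. A. Rhodes, Ann. Statist. **37**, 3099 (2009); R. A. Vandermeulen and C. D. Scott, Ann. Statist. **47**, 2704 (2019).

[9] R. E. Curto and L. A. Fialkow, Mem. Amer. Math. Soc. **119**, no. 568 (1996).

[10] H. Kosaki, J. Operator Theory **16**, 335 (1986); F. Bach, arXiv:2206.13285 and arXiv:2605.10668.

[11] R. Narasimhan, *Introduction to the Theory of Analytic Spaces* (Springer, 1966), Ch. V; S. Łojasiewicz, *Ensembles semi-analytiques* (IHES, 1965).

[12] M. Minsky and S. Papert, *Perceptrons* (MIT Press, 1969).

[13] S. Angenent, J. Reine Angew. Math. **390**, 79 (1988).

[14] Y. Wu and P. Yang, IEEE Trans. Inf. Theory **62**, 3702 (2016).
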